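# Limits of parameterized supply function bidding across timescales with price-taking generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the market that Cai, Mallada and Wierman proposed for joint economic dispatch and frequency regulation, a price-taking generator submits one supply function for all fast timescale outcomes. That market is efficient when each bid space is built from the bidder's true cost. We determine what is possible without this knowledge. We consider compact spaces of continuous supply functions, shared by all regulation generators up to scaling by capacity, with a price floor and cap that bracket their marginal costs. Such a space guarantees a competitive equilibrium if and only if it is convex. Among Lipschitz families with $m$ parameters that guarantee an equilibrium for $S$ outcomes, the infimum of the worst-case ratio of equilibrium cost to optimal cost is $1$ if $S\le m$ and exactly $R^{1/(m+1)}$ if $S>m$. Here $R$ is the ratio of the cap to a positive floor. The lower bounds need no congestion. The upper bounds hold on every DC network, provided dispatch generators are paid the expected average nodal price.

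## I. Introduction

A system operator collects bids less often than it adjusts generation. A supply function submitted for *economic dispatch* may therefore have to serve for every *frequency regulation* period that follows. The operator also limits each bid to a few numbers, and it must choose the bid format before it knows the generators' costs.

Cai, Mallada and Wierman [1] designed a market with this structure. They proved that competitive equilibria exist and are all efficient [1, Proposition 3], assuming that the permitted bids of each generator are the scalar multiples of its own true supply function. They left open the existence and efficiency of equilibria under other bid spaces.

For a single market instance, no such assumption is needed. One scalar per generator gives efficient competitive equilibria for general convex costs [2], [3]. The difficulty in [1] is that one curve must give the right quantity at several prices.

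### A. Contributions of this paper

We answer the question of [1] for compact spaces of continuous bids that are common to all regulation generators, with a price floor and cap that bracket their marginal costs.

In the case of existence (Section III), we show that a bid space guarantees an equilibrium exactly when it is convex (Theorem 1). If the space has $m$ parameters, any failure of convexity can be exposed with $m+1$ outcomes.

In the case of efficiency (Section IV), we find the best possible worst-case cost ratio for all numbers of parameters and outcomes (Theorem 2). With at most $m$ outcomes, steep step bids come arbitrarily close to full efficiency. With one more outcome, the best ratio among spaces that guarantee an equilibrium jumps to $R^{1/(m+1)}$, and further outcomes do not increase it. We also show that guaranteeing an exact equilibrium forces a loss of order $1/m$ per unit of capacity, whereas order $1/m^2$ is possible without that guarantee (Theorem 3).

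Several lines of work are close to ours. Hübner and Hug [4] observe that a price-taker loses nothing if it may submit one package bid per price scenario. They also bound the welfare loss from having fewer bids, assuming that an equilibrium exists. The corresponding observation for bid curves is known as well; see the discussion in [5]. For strategic bidders, Holmberg, Newbery and Ralph [6] study offers on a fixed price grid, and Kastl [7] studies bids with a limited number of steps. Inverse-square losses from coarse messages appear in Wilson [8] and in Blumrosen, Nisan and Segal [9]. Dimension counts for message spaces go back to Mount and Reiter [10]. Theorem 1 is similar in form to the maximal domain theorem of Gul and Stacchetti [11], which restricts preferences rather than bids. To our knowledge, the necessity of convexity and the lower bounds that follow from it are new.

## II. System Model

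### A. Demand, generation and network

We use the model of [1]. There are $S$ outcomes, with demand vectors $\mathbf d_s$ and positive weights $w_s$ that sum to one. In a scenario tree with $K$ periods, $w_s=p_s/K$. We allow an outcome to recur in several periods with the same prices, so any weights can occur.

Node $n$ has a dispatch generator with constant output $q_n^b\in[\underline q_n^b,\bar q_n^b]$. It also has a regulation generator with outputs $q_{s,n}^p\in[\underline q_n^p,\bar q_n^p]$ and *capacity* $\kappa_n:=\bar q_n^p-\underline q_n^p$. Either generator may be absent. The costs $c_n^b$ and $c_n^p$ are nonnegative, strictly convex and continuously differentiable. Regulation marginal costs lie in a known interval $[\underline\pi,\bar\pi]$, where $0\le\underline\pi<\bar\pi$.

The injections $\mathbf z_s:=\mathbf q^b+\mathbf q_s^p-\mathbf d_s$ must belong to the polytope
$$Z:=\{\mathbf z:\ \mathbf 1^\top\mathbf z=0,\ -\mathbf f\le\mathbf H\mathbf z\le\mathbf f\},$$
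where $\mathbf H$ is the shift factor matrix and $\mathbf f$ is the vector of line limits. The cost of a schedule is
$$\mathrm{COST}:=\sum_s w_s\sum_n\big(c_n^b(q_n^b)+c_n^p(q_{s,n}^p)\big).$$
An *instance* is a choice of these data for which a feasible schedule exists. Its minimum cost is $\mathrm{OPT}$.

A *pool* is an instance with no dispatch generators, zero minimum outputs, zero cost at zero output, and line limits too large to bind. All our counterexamples are pools.

### B. Bid spaces

A *curve* is a continuous nondecreasing function $u:\mathbb R\to[0,1]$ with $u(\underline\pi)=0$ and $u(\bar\pi)=1$. By bidding $u$, regulation generator $n$ offers
$$Q_n(u,\pi):=\underline q_n^p+\kappa_nu(\pi)$$
at price $\pi$. Its *true curve* is the one for which this quantity maximizes $\pi q-c_n^p(q)$ at every price.

A *bid space* $\mathcal B$ is a nonempty set of curves that is compact in the uniform norm. It has *$m$ parameters* if it is a locally Lipschitz image of a subset of $\mathbb R^m$. The same space is used for all regulation generators and all instances.

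### C. Market equilibrium

**Definition 1.** Bids $u_n\in\mathcal B$, dispatch outputs $\mathbf q^b$ and prices $(\boldsymbol\pi_s)$ form an *equilibrium* if, with $q_{s,n}^p=Q_n(u_n,\pi_{s,n})$, the following hold.

(a) Each $q_n^b$ maximizes $\big(\sum_sw_s\pi_{s,n}\big)q-c_n^b(q)$ over its range.

(b) Each $u_n$ maximizes, over $u\in\mathcal B$,
$$\sum_sw_s\big(\pi_{s,n}Q_n(u,\pi_{s,n})-c_n^p(Q_n(u,\pi_{s,n}))\big).$$

(c) Each $\mathbf z_s$ lies in $Z$ and minimizes $\boldsymbol\pi_s^\top\mathbf z$ over $Z$.

If (a) and (c) hold, we say that the bids are *cleared*. A bid space is *$S$-viable* if every instance with at most $S$ outcomes has an equilibrium.

By linear programming duality, (c) says that $\boldsymbol\pi_s$ is a vector of nodal prices. In (a), a dispatch generator receives $\pi_{1,n}+\delta_n/K$, where $\boldsymbol\delta$ is the offset of [1, Theorem 1]. We evaluate that offset at the equilibrium prices rather than the optimal prices, since the two may now differ. This choice does not affect the negative results, because pools have no dispatch generators.

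## III. Existence of Equilibria

**Theorem 1 (Existence).** Let $\mathcal B$ be a bid space.

(a) $\mathcal B$ is $S$-viable for every $S$ if and only if it is convex.

(b) Suppose $\mathcal B$ has $m$ parameters. Then it is $(m+1)$-viable if and only if it is convex. In that case its affine dimension is at most $m$.

In both parts, a nonconvex space fails on a pool.

All proofs are in the Appendix. Sufficiency is a fixed point argument. For necessity, we make one generator indifferent between two bids and choose demands that can be met only if it supplies a mixture of them. The obstacle is that the generator has the same convex cost in every outcome, so only suitably interlaced bids can be treated in this way. An induction on the number of outcomes removes this restriction.

Theorem 1 applies to the format of [1]. Let $g$ be continuous and strictly increasing, and consider the curves $u_\alpha=[\alpha g]_0^1$, where the brackets denote clipping. Let $\alpha$ range over $[\alpha_0,\alpha_1]$, with $0<\alpha_0<\alpha_1$, $g(\underline\pi)\le0$ and $\alpha_0g(\bar\pi)\ge1$. These curves first reach $1$ at distinct prices, so the functions $1-u_\alpha$ are linearly independent. The space thus has one parameter and infinite affine dimension. Hence, *for every such basis function $g$, some pool with at most two outcomes has no equilibrium.*

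## IV. Efficiency of Equilibria

### A. The optimal cost ratio

Suppose the floor is positive, and normalize $[\underline\pi,\bar\pi]$ to $[1,R]$. For a given bid space, take the supremum of $\mathrm{COST}/\mathrm{OPT}$ over all equilibria of instances with at most $S$ outcomes and $\mathrm{OPT}>0$. Let $\rho(m,S)$ be the infimum of this quantity over all $S$-viable spaces with $m$ parameters.

**Theorem 2 (Efficiency).** Let $m\ge1$ and $T:=R^{1/(m+1)}$. Then
$$\rho(m,S)=\begin{cases}1,&S\le m,\\ T,&S\ge m+1.\end{cases}$$
More precisely, the following hold for every $\epsilon>0$.

(a) Some $m$-viable space with $m$ parameters has $\mathrm{COST}\le(1+\epsilon)\mathrm{OPT}$ in every equilibrium of every instance with at most $m$ outcomes.

(b) Some convex space with $m$ parameters has $\mathrm{COST}\le(T+\epsilon)\mathrm{OPT}$ in every equilibrium of every instance.

(c) For every $(m+1)$-viable space with $m$ parameters, there is a pool with two generators, quadratic costs and at most two outcomes in which some equilibrium has $\mathrm{COST}/\mathrm{OPT}\ge T-\epsilon$.

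(d) For every such space, there is a pool with at most three generators and at most two outcomes in which every equilibrium has $\mathrm{COST}/\mathrm{OPT}\ge(1+\sqrt T)/2-\epsilon$.

The two regimes use different formats. In (a), generators choose both the prices and the quantities of steep steps. In (b), the operator fixes the prices $T,T^2,\dots,T^{m+1}$, and generators only divide their capacity among them. Geometric rounding is a standard device, and (c) shows that no viable format of the same size improves on it. For scalar bids, the optimal ratio is $\sqrt R$.

Part (d) limits what the operator could gain by selecting among equilibria. For fixed $R$ and large $m$, the relative losses in (b) and (d) are asymptotic to $(\ln R)/m$ and $(\ln R)/(4m)$.

### B. The cost of guaranteeing an equilibrium

The examples for Theorem 2(c) and (d) may place much of the cost in a rare outcome. The next lower bound uses two equally weighted outcomes with moderate loads. Let $\Delta:=\bar\pi-\underline\pi$, and define the *normalized loss* as $(\mathrm{COST}-\mathrm{OPT})/\sum_n\kappa_n$. The *regret* of a bid at a price is the profit it forgoes relative to the true curve, per unit of capacity.

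**Theorem 3 (Additive loss).** Let $m\ge1$.

(a) For every $(m+1)$-viable space with $m$ parameters, there is a pool in which every equilibrium has normalized loss at least $\Delta/(80(m+2))$. The pool has three generators of unit capacity and two equally weighted outcomes, with demands $1$ and $2$.

(b) Some convex space with $m$ parameters has normalized loss at most $\Delta/(m+1)$ in every equilibrium of every instance.

(c) Some space with $m$ parameters offers every regulation generator a bid whose regret is at most $8\Delta/(m+1)^2$ at all prices. The same number bounds the normalized loss from clearing these bids, and the normalized loss of any equilibrium that exists.

Thus an operator who accepts small incentives to deviate can reach a given loss with roughly the square root of the number of parameters.

## V. Case Study

We first give an example in the format of [1], with no restriction on the scalar bid. There are $K=2$ periods, with demands $1$ and $2$. One price-taking regulation generator has range $[0,2.1]$ and cost $5q^3/3$. It bids $[\alpha\pi]_0^{2.1}$ for some $\alpha>0$.

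Market clearing gives $\pi_1=1/\alpha$ and $\pi_2=2/\alpha$. Capacity does not bind, so optimality of $\alpha$ requires
$$\pi_1(\pi_1-5)+\pi_2(\pi_2-20)=0.$$
The only candidate is $\alpha=1/9$, with prices $(9,18)$ and a total profit of $30$. At these prices, the bid $\alpha=4/27$ supplies $(4/3,\,2.1)$ and earns
$$12-320/81+37.8-15.435>30.4.$$
Hence no equilibrium exists.

Next, consider the cost range of the regulation units in [1, Table I], which is $0.001$ to $130$ dollars per MWh. Table I evaluates Theorem 2 for this range. The entries are worst-case values over instances, not predictions for that test system.

**Table I.** Cost ratios for $R=130{,}000$.

| Parameters $m$ | 1 | 3 | 9 | 99 |
|---|---|---|---|---|
| Optimal guarantee over all equilibria | 360.6 | 18.99 | 3.25 | 1.125 |
| Lower bound for the best equilibrium | 9.99 | 2.68 | 1.40 | 1.030 |

## VI. Conclusion

When price-taking generators share a compact space of continuous bids, guaranteed existence of equilibria is equivalent to convexity. If there are more outcomes than parameters, this requirement determines the optimal worst-case cost ratio, and fixed geometric price bands approach it. We have not treated strategic bidding, discontinuous bids, or formats that depend on the bidder or on the demand forecast. The exact ratio for the best equilibrium also remains open.

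## APPENDIX

### Preliminaries

In a pool, an equilibrium has one price per outcome. We may take this price in $[\underline\pi,\bar\pi]$, because all curves agree outside that interval. A *relaxed pool* is defined like a pool, except that its costs need only be convex with slopes in $[\underline\pi,\bar\pi]$.

**Lemma 1.** Every relaxed pool is a limit of pools that differ from it only in their costs, which converge uniformly. Any sequence of equilibria of these pools has a subsequence converging to an equilibrium of the relaxed pool.

*Proof.* Approximate each marginal cost in $L^1$ by continuous strictly increasing functions with values in $[\underline\pi,\bar\pi]$. Bids and prices lie in compact sets. The balance equations and the profit inequalities pass to the limit. ∎

Hence $S$-viability extends to relaxed pools. Also, $\mathrm{COST}$ and $\mathrm{OPT}$ converge. So a strict lower bound on the inefficiency of all equilibria of a relaxed pool also holds for some pool.

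For $\sigma\in\mathcal B$, a generator *of type $\sigma$* and capacity $\kappa$ has cost $\int_0^q\sigma^{-1}(t/\kappa)\,dt$, where $\sigma^{-1}$ is the generalized inverse. Its unique profit-maximizing output at price $\pi$ is $\kappa\sigma(\pi)$. Since it can bid $\sigma$, it produces this amount in every equilibrium.

For prices $\mathbf p=(p_1,\dots,p_J)$, define the compact set
$$A(\mathbf p):=\{(u(p_1),\dots,u(p_J)):u\in\mathcal B\}.$$
Put $p_0=\underline\pi$ and $p_{J+1}=\bar\pi$. For $x\in A(\mathbf p)$, put $x_0=0$ and $x_{J+1}=1$, and let $x_{-j}$ denote $x$ with coordinate $j$ deleted. Call $\mathbf p$ a *grid* if, for each $0\le i\le J$, some $u\in\mathcal B$ has $u(p_i)<u(p_{i+1})$. Deleting a point of a grid leaves a grid.

**Lemma 2.** Suppose every pool with at most $J$ outcomes has an equilibrium. Let $\mathbf p$ be a grid with $J$ points, and let $A=A(\mathbf p)$. Take intervals $I_i=[l_i,r_i]$ with
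$$0\le l_1\le r_1\le\dots\le l_J\le r_J\le1,$$
and let $E=\{i:l_i<r_i\}$. Let $a,b\in A$ and $y=\lambda a+(1-\lambda)b$, where $\lambda\in[0,1]$. Assume that, for $x\in\{a,b\}$ and $i\in E$,
$$(x_i>l_i\ \text{ or }\ x_{i-1}\ge l_i)\quad\text{and}\quad(x_i<r_i\ \text{ or }\ x_{i+1}\le r_i).\tag{1}$$

(i) If $a_i=b_i=l_i$ for all $i\notin E$, then $y\in A$.

(ii) Suppose $j$ is the only index outside $E$, and $r_i=l_{i+1}$ for all $i<J$. If $a_j,b_j\le l_j$, then some $q\in A$ has $q_{-j}=y_{-j}$ and $q_j\ge y_j$. If $a_j,b_j\ge l_j$, the same holds with $q_j\le y_j$.

*Proof.* Let $P_i$ be the set of prices at which every curve in $\mathcal B$ takes the same value as at $p_i$. The sets $P_i$ are disjoint compact intervals, and $P_i\subset(p_{i-1},p_{i+1})$. Let $u,v\in\mathcal B$ realize $a,b$. By (1), continuity and monotonicity, $u$ and $v$ map a neighborhood of $P_i$ into $I_i$ for each $i\in E$.

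Define a convex piecewise linear cost $c$ on $[0,1]$ with $c(0)=0$. Its slope is $p_i$ on $I_i$. Between $I_i$ and $I_{i+1}$, its slope is a number strictly between $P_i$ and $P_{i+1}$. Its slope is $\underline\pi$ below $l_1$ and $\bar\pi$ above $r_J$.

Let $\sigma_1,\sigma_2,\dots$ be dense in $\mathcal B$, and set $F_n=n(\sigma_1+\dots+\sigma_n)$. Form a relaxed pool from generators of types $\sigma_1,\dots,\sigma_n$, each of capacity $n$, and one unit generator with cost $c$. Outcome $i$ has demand $F_n(p_i)+y_i$. Its weight is proportional to $1$ if $i\in E$, and to $\epsilon>0$ otherwise.

Take an equilibrium, with prices $\pi_i$, and let $q_i$ be the outputs of the unit generator. Balance gives
$$F_n(\pi_i)-F_n(p_i)=y_i-q_i.\tag{2}$$
The differences $\sigma_k(\pi_i)-\sigma_k(p_i)$, for $k\le n$, have a common sign. So each is at most $1/n$ in absolute value. It follows that $\operatorname{dist}(\pi_i,P_i)\to0$ as $n\to\infty$, uniformly in $\epsilon$ and in the equilibrium. Fix $n$ large enough that $u(\pi_i),v(\pi_i)\in I_i$ for all $i\in E$.

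Write $\phi_i(t)=\pi_it-c(t)$. The function $p_it-c(t)$ attains its maximum $M_i$ throughout $I_i$. Thus, for $i\in E$,
$$\phi_i(q_i)\le(\pi_i-p_i)q_i+M_i,$$
$$\lambda\phi_i(u(\pi_i))+(1-\lambda)\phi_i(v(\pi_i))\ge(\pi_i-p_i)y_i+M_i.$$
The second inequality holds because $\lambda u+(1-\lambda)v$ is nondecreasing and equals $y_i$ at $p_i$. Neither $u$ nor $v$ is a profitable deviation, so
$$\sum_{i\in E}(\pi_i-p_i)(y_i-q_i)\le\epsilon\sum_{i\notin E}\big[\phi_i(q_i)-\lambda\phi_i(u(\pi_i))-(1-\lambda)\phi_i(v(\pi_i))\big].$$

By (2), each term on the left is nonnegative. Hence the sum on the right is nonnegative. Let $\epsilon\to0$ along a sequence on which bids and prices converge. Each term on the left vanishes in the limit, and (2) then gives $q_i=y_i$ for $i\in E$.

Now let $n\to\infty$ along a convergent subsequence. We obtain $\pi_i\in P_i$, and hence $q\in A$, with $q_i=y_i$ on $E$ and
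$$\sum_{i\notin E}\phi_i(q_i)\ge\sum_{i\notin E}\big[\lambda\phi_i(a_i)+(1-\lambda)\phi_i(b_i)\big].\tag{3}$$
For $i\notin E$, the function $\phi_i$ is strictly increasing up to $l_i$ and strictly decreasing afterwards. In case (i), (3) therefore forces $q_i=l_i=y_i$ for all $i\notin E$.

In case (ii), suppose $a_j,b_j\le l_j$. Both numbers lie in $I_{j-1}$, or in $[0,l_1]$ if $j=1$, and $\phi_j$ is affine there. So (3) reads $\phi_j(q_j)\ge\phi_j(y_j)$, which gives $q_j\ge y_j$. The other case is symmetric. ∎

**Lemma 3.** If every pool with at most $S$ outcomes has an equilibrium, then $A(\mathbf p)$ is convex for every vector $\mathbf p$ of at most $S$ prices.

*Proof.* Sort the prices. Delete coordinates that are identically $0$, identically $1$, or copies of another coordinate. This does not affect convexity, so we may assume that $\mathbf p$ is a grid.

We use induction on its length $J$, and write $A=A(\mathbf p)$. Each projection $A_{-j}:=\{q_{-j}:q\in A\}$ is convex by the induction hypothesis. Say that $q$ has a *tie at $i$* if $q_i=q_{i+1}$, where $1\le i<J$. Let $A^\circ$ be the set of points of $A$ without ties. The proof has four steps.

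*Step 1: If $a,b\in A$ differ only in coordinate $j$, then $A$ contains the segment between them.* Apply Lemma 2(i) with $I_j=[a_{j-1},a_{j+1}]$ and $I_i=\{a_i\}$ for $i\ne j$. This settles $J=1$, so assume $J\ge2$.

*Step 2: The set $C_j:=\{q\in A:q_{-j}\text{ has distinct coordinates}\}$ is convex.* Take $a,b\in C_j$ and let $y(t)=(1-t)a+tb$. Then $y_{-j}(t)$ lies in $A_{-j}$ and has distinct coordinates. By Step 1, the fiber
$$Y(t):=\{q_j:q\in A,\ q_{-j}=y_{-j}(t)\}$$
is a nonempty compact interval. Its maximum $H(t)$ is upper semicontinuous. We show that $H\ge y_j$. The symmetric argument gives $\min Y\le y_j$, and then $y(t)\in C_j$.

Fix $t_0\in[0,1]$ and $k$ with $y_{j-1}(t_0)<k<y_{j+1}(t_0)$. Choose abutting intervals with $I_j=\{k\}$, placing the other division points strictly between consecutive coordinates of $y_{-j}(t_0)$. Take $l_1=0$ if $j\ne1$, and $r_J=1$ if $j\ne J$. Then (1) holds for all points of $A$ over $y_{-j}(t)$ when $t$ is near $t_0$. So, for $t',t''$ near $t_0$, Lemma 2(ii) gives
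$$H(\lambda t'+(1-\lambda)t'')\ge\lambda\xi'+(1-\lambda)\xi''\tag{4}$$
whenever $\xi'\in Y(t')$, $\xi''\in Y(t'')$ and $\xi',\xi''\le k$.

Suppose the open set $\{t:H(t)<y_j(t)\}\subset(0,1)$ is nonempty, and let $(t_1,t_2)$ be a component. For $t_0$ in this component, choose $k\in(H(t_0),y_j(t_0))$. Then $H<k$ near $t_0$, so (4) shows that $H$ is concave near $t_0$. Hence $H$ is concave on $(t_1,t_2)$. It has a right limit $h$ at $t_1$, and $h\in Y(t_1)$ by compactness.

We claim that $h\ge y_j(t_1)$. Otherwise choose $k\in(h,y_j(t_1))$. Since $H(t_1)\ge y_j(t_1)$, the interval $Y(t_1)$ contains $k$. Apply (4) with $t_0=t'=t_1$ and $\xi'=k$, with $t''$ slightly above $t_1$ and $\xi''=H(t'')<k$. Letting $\lambda\uparrow1$ gives $h\ge k$, a contradiction.

The same argument applies at $t_2$. Since $H$ is concave and $y_j$ is affine, $H\ge y_j$ on $(t_1,t_2)$, which is again a contradiction. This proves Step 2. If $J=2$, then $C_1=A$, so assume $J\ge3$.

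*Step 3: $A^\circ$ is nonempty.* Since $\mathbf p$ is a grid and $A_{-j}$ is convex, averaging gives a point of $A_{-j}$ with distinct coordinates. Such points are therefore dense in $A_{-j}$. By compactness,
$$\text{for every }q\in A\text{ there is }q'\in\overline{C_j}\text{ with }q'_{-j}=q_{-j}.\tag{5}$$

Suppose $A^\circ$ is empty. Let $D_i$ be the set of points of $A$ whose only tie is at $i$, with $D_0=D_J=\emptyset$. Then $C_j=D_{j-1}\cup D_j$, and this set is nonempty. It cannot meet both $D_{j-1}$ and $D_j$, since a midpoint would lie in $C_j$ and have no tie. Consequently $D_1\ne\emptyset$, $D_2=\emptyset$ and $D_3\ne\emptyset$. In particular $J\ge4$, and
$$C_1=C_2=D_1,\qquad C_3=C_4=D_3.$$

Let $q\in A$. By (5), both $(q_1,q_1,q_3,\dots,q_J)$ and $(q_2,q_2,q_3,\dots,q_J)$ lie in the convex set $\overline{D_1}$. So replacing both $q_1$ and $q_2$ by their average gives a point of $\overline{D_1}$. Likewise, averaging $q_3$ and $q_4$ gives a point of $\overline{D_3}$.

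Take $b^0\in D_3$. By the preceding paragraph, some $a\in D_1$ has $b_1^0<a_1=a_2<b_2^0$. Let $a'\in\overline{D_3}$ be obtained from $a$ by averaging coordinates $3$ and $4$. For small $\epsilon>0$, the point $b=(1-\epsilon)a'+\epsilon b^0\in\overline{D_3}$ satisfies
$$b_1<a_1=a_2<b_2,\qquad a_3<b_3=b_4<a_4.$$
It also satisfies $\max(a_i,b_i)<\min(a_{i+1},b_{i+1})$ for $1\le i<J$ with $i\ne1,3$.

Divide $[0,1]$ into $J$ abutting intervals with $r_1=a_1$ and $r_3=b_3$, placing the remaining division points inside these strict gaps. All the intervals are nondegenerate, and (1) holds. By Lemma 2(i), $(a+b)/2\in A$. This point has no tie, a contradiction.

*Step 4: $A$ is convex.* The set $A^\circ$ is cut out of $C_1$ by strict linear inequalities, so it is convex. Mixing a point of $C_j$ with a point of $A^\circ$ shows that $\overline{C_j}=\overline{A^\circ}$ for every $j$.

We prove that each $q\in A$ lies in $\overline{A^\circ}$, by induction on its number of ties. Suppose $q$ has a tie at $j$, and take $q'\in\overline{A^\circ}$ from (5). If $q'=q$, we are done. Otherwise the open segment between $q$ and $q'$ lies in $A$, by Step 1. On this segment, coordinate $j$ lies strictly between its neighbors, so there are fewer ties. The segment therefore lies in $\overline{A^\circ}$, and so does $q$. ∎

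### Proof of Theorem 1

*Step 1: Any bids can be cleared at uniformly bounded prices.* Fix bids $\mathbf u$. Replace each regulation cost by the convex cost for which $Q_n(u_n,\pi)$ is the unique best output at each price $\pi$, normalized to vanish at $\underline q_n^p$. Minimize total cost over the output ranges and $\mathbf z_s\in Z$, subject to $\mathbf z_s+\mathbf d_s-\mathbf q^b-\mathbf q_s^p=\mathbf 0$. Give this constraint the multiplier $w_s\boldsymbol\pi_s$, and let $\Phi(\boldsymbol\pi,\mathbf u)$ be the dual function.

The function $\Phi$ is concave in $\boldsymbol\pi$. It is jointly continuous, since bids enter only through the terms $-w_s\kappa_n\int_{\underline\pi}^{\pi_{s,n}}u_n$.

The constraints are feasible and polyhedral. The objective extends to a convex function on the whole space, with a Lipschitz constant independent of $\mathbf u$. Hence Lagrange multipliers exist, and they are the maximizers of $\Phi(\cdot,\mathbf u)$. Each maximizer, together with an optimal schedule, clears the bids.

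By the KKT conditions and Carathéodory's theorem, some negative subgradient of the objective is a nonnegative combination of linearly independent active constraint normals. (We count each equality as two inequalities.) There are finitely many such families of normals, and the subgradients are uniformly bounded. So some maximizer of $\Phi(\cdot,\mathbf u)$ lies in a compact box $\Pi$ that does not depend on $\mathbf u$.

*Step 2: Convexity is sufficient.* We use the following form of Glicksberg's theorem [12]. A game with finitely many players has a pure Nash equilibrium if the strategy sets are nonempty compact convex subsets of normed spaces, and each payoff is continuous and concave in the player's own strategy.

Let each regulation generator choose $u_n\in\mathcal B$ to maximize its profit. Let one more player choose $\boldsymbol\pi\in\Pi$ to maximize $\Phi$. The hypotheses hold when $\mathcal B$ is convex. At a Nash equilibrium, $\boldsymbol\pi$ is a global maximizer of $\Phi(\cdot,\mathbf u)$ by Step 1. Hence Definition 1 is satisfied.

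*Step 3: Convexity is necessary.* Suppose all pools have equilibria. By Lemma 3, a convex combination of two bids agrees with some member of $\mathcal B$ on any finite set of prices. By compactness, it belongs to $\mathcal B$. This proves (a).

Now suppose $\mathcal B$ has $m$ parameters and all pools with at most $m+1$ outcomes have equilibria. If the affine dimension of $\mathcal B$ exceeded $m$, there would be $m+1$ prices $\mathbf p$ for which $A(\mathbf p)$ affinely spans $\mathbb R^{m+1}$. By Lemma 3, $A(\mathbf p)$ would then have positive volume. This is impossible for a locally Lipschitz image of a subset of $\mathbb R^m$.

So the affine dimension is at most $m$. Choose at most $m$ prices $\mathbf p$ at which evaluation is injective on the affine hull of $\mathcal B$. Since $A(\mathbf p)$ is convex, so is $\mathcal B$. This proves (b). ∎

### Proof of Theorem 2

We establish a general upper bound in Step 1, apply it in Steps 2 and 3, and prove the lower bounds in Steps 4 to 6. The formula for $\rho$ follows from (a), (b), (c) and Theorem 1.

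*Step 1: An upper bound.* We use a deviation argument of the kind common in price of anarchy proofs. Let $0<\eta<\min(1,T-1)$. Let $e$ be the curve that rises linearly from $0$ to $1$ on $[R-\eta,R]$. Suppose that every bid in $\mathcal B$ is at least $e$. Suppose also that, for some $\beta\ge1$, every true curve $x$ admits $\hat u\in\mathcal B$ with
$$x(\pi/\beta)\le\hat u(\pi)\le x(\pi)+e(\pi)\quad\text{for all }\pi.\tag{6}$$
We claim that every equilibrium satisfies $(1-\eta)\mathrm{COST}\le\beta\,\mathrm{OPT}$.

Fix a regulation generator and an outcome, with cost $c$, capacity $\kappa$ and price $\pi$. Let $q$, $q^*$ and $\hat q$ be the outputs in equilibrium, in the optimal schedule and under $\hat u$. Then
$$\pi\hat q-c(\hat q)\ge\pi q^*-\beta c(q^*)-\eta c(q).\tag{7}$$
To see this, first suppose $\hat u(\pi)\le x(\pi)$. By concavity, the left side is at least the profit at the output given by $x(\pi/\beta)$. That output maximizes $\pi t-\beta c(t)$, and $c\ge0$, so (7) holds.

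Otherwise $e(\pi)>0$, so $\pi>R-\eta$. The output in excess of the best output is at most $\kappa e(\pi)\le q-\underline q^p\le c(q)$, and each excess unit loses at most $\eta$. So (7) holds again.

The equilibrium bid earns at least as much as $\hat u$. Each dispatch generator earns at least as much as at its output in the optimal schedule. By Definition 1(c), total generator revenue at the equilibrium prices is no larger for the equilibrium schedule than for the optimal one. Summing with weights $w_s$ and using (7) proves the claim.

*Step 2: Proof of (a).* Let $\mathcal L$ be the compact convex set of all $(1/\eta)$-Lipschitz curves. Each of them is at least $e$. Given $x$, set
$$\hat u(\pi)=\max\Big\{e(\pi),\ \min_{h\ge0}\big(x(\pi-h)+h/\eta\big)\Big\}.$$
Then $\hat u\in\mathcal L$, and the inner minimum lies between $x(\pi-\eta)$ and $x(\pi)$. So (6) holds with $\beta=1/(1-\eta)$. Equilibria for $\mathcal L$ exist by Theorem 1, and their cost is at most $(1-\eta)^{-2}\mathrm{OPT}$.

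Let $\mathcal B\subset\mathcal L$ consist of the curves whose slope on $[1,R]$ starts at $0$ and alternates between $0$ and $1/\eta$ at points $1\le\tau_1\le\dots\le\tau_{m+1}\le R$. The total rise is $1$, which is one linear equation in these points. Thus $\mathcal B$ is a Lipschitz image of a polytope of dimension at most $m$.

Take $v\in\mathcal L$ and prices $1=p_0\le p_1\le\dots\le p_{m+1}=R$. For each $i$, choose $\tau_i\in[p_{i-1},p_i]$ so that the rise on this interval equals that of $v$. The resulting member of $\mathcal B$ agrees with $v$ at $p_1,\dots,p_m$. Hence $\mathcal B$ and $\mathcal L$ have the same equilibrium prices and outputs whenever $S\le m$. Taking $\eta$ small proves (a).

*Step 3: Proof of (b).* For $1\le i\le m+1$, let $e_i$ rise linearly from $0$ to $1$ on $[T^i-\eta,T^i]$. Let $\mathcal B$ be the convex hull of these curves. It has $m$ parameters, and each member is at least $e_{m+1}=e$.

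Given $x$, put $X_0=0$, $X_{m+1}=1$, and $X_i=x(T^i-\eta)$ for $1\le i\le m$. Let $\hat u=\sum_i(X_i-X_{i-1})e_i$. The first $m$ terms sum to at most $x$, so $\hat u\le x+e$.

Let $\beta=T/(1-\eta)$. For $\pi\in[T^i,T^{i+1}]$ with $1\le i\le m$, we have $\hat u(\pi)\ge X_i\ge x(\pi/\beta)$. For $\pi\le T$ we have $x(\pi/\beta)=0$, and for $\pi\ge R$ we have $\hat u(\pi)=1$. So (6) holds, and every equilibrium costs at most $T(1-\eta)^{-2}\mathrm{OPT}$.

*Step 4: A viable space has few starting prices.* Let $\mathcal B$ be $(m+1)$-viable with $m$ parameters. Say that $u$ *starts* at $\max\{\pi:u(\pi)=0\}$. Curves with distinct starts are linearly independent. By Theorem 1(b), the linear span of $\mathcal B$ has dimension at most $m+1$. So the starts are
$$1\le t_1<\dots<t_k<R,\qquad k\le m+1.$$
Compactness of $\mathcal B$ gives three facts.

- (F1) $\max_{u\in\mathcal B}u(\pi)\to0$ as $\pi\downarrow t_1$.
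- (F2) Let $i\ge2$ and $\ell>t_{i-1}$. If sequences of bids $u$ and prices $\pi$ satisfy $u(\ell)\to0$ and $\limsup\pi\le t_i$, then $u(\pi)\to0$. Indeed, every limit curve vanishes at $\ell$, so it starts at $t_i$ or later.
- (F3) $\min_{u\in\mathcal B}u(\pi)>0$ for $\pi>t_k$.

*Step 5: Proof of (c).* Put $t_0=1$, $h_i=t_i$ for $i<k$, and $h_k=R$. The $k$ ratios $h_i/t_{i-1}$ have product $R$, so we can fix $i$ with $h_i/t_{i-1}\ge T$. We choose the prices first, let both generators bid optimally, and define the demands as the total outputs. This produces an equilibrium.

A high outcome has price $\pi_H\in(t_i,R)$ and unnormalized weight $w$. If $i\ge2$, there is also a low outcome with price $\ell$ and unnormalized weight $1$, and we fix $t_{i-1}<\ell<a<a'<t_i$. If $i=1$, there is no low outcome, and we fix $1=a<a'<R$.

Generator 1 has unit capacity and a quadratic cost with marginal costs in $[a,a']$. Let $u$ be its bid and $W_1$ its weighted total output. We show that $W_1=o(w)$ as $w\to0$ and $\pi_H\downarrow t_i$. For $i=1$, this is (F1). For $i\ge2$, a curve starting at $t_i$ earns nonnegative profit, so
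$$(a-\ell)u(\ell)\le wR\,u(\pi_H).$$
Thus $u(\ell)\to0$, and (F2) gives $u(\pi_H)\to0$. The same inequality then gives $u(\ell)=o(w)$.

Generator 2 has cost $\kappa c(q/\kappa)$ for a strictly convex quadratic $c$, so its optimal bids do not depend on its capacity $\kappa$. If $i<k$, place its marginal costs in $[t_i,(t_i+\pi_H)/2]$. A curve starting at $t_i$ then earns positive profit, so its optimal bid is positive at $\pi_H$. If $i=k$, place its marginal costs in $[R-\eta,R]$. Its bid is then positive at $\pi_H$ by (F3). In either case, choose $\kappa$ so that its high output is $1/2$. Its weighted total output satisfies $W_2\ge w/2$.

Eventually both demands are at most $1$, so generator 1 could serve them alone. Hence
$$\frac{\mathrm{COST}}{\mathrm{OPT}}\ge\frac{(h_i-\eta)W_2}{a'(W_1+W_2)}\longrightarrow\frac{h_i-\eta}{a'}.$$
Taking $\eta$ small and $a'$ close to $t_{i-1}$ proves (c).

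*Step 6: Proof of (d).* By Lemma 1, we may use relaxed pools. There are three cases. In the first two, the ratio approaches at least $\sqrt T\ge(1+\sqrt T)/2$.

Suppose $t_1\ge\sqrt T$. Take one outcome with demand $1$ and a unit generator of constant marginal cost $1$. Add a generator of capacity $M$ whose type starts at $t_1$. As $M\to\infty$, every sequence of equilibrium prices has $\limsup\pi\le t_1$. By (F1), the second generator serves almost all demand, at marginal cost at least $t_1$. Also $\mathrm{OPT}=1$.

Suppose $R/t_k\ge\sqrt T$. Take one outcome with demand $1$ and a unit generator of constant marginal cost $a\in(t_k,R)$. Add a generator of capacity $M$ and constant marginal cost $R$. By (F3), the equilibrium price $\pi$ is below $a$ for large $M$. Both generators then minimize $u(\pi)$, so their outputs are proportional to their capacities. The ratio tends to $R/a$, and we let $a\downarrow t_k$.

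Otherwise $t_k/t_1>T^m$, so two consecutive starts $\theta<t$ satisfy $t/\theta\ge T$. Let $\sigma$ and $v$ be curves in $\mathcal B$ starting at $\theta$ and $t$. Fix
$$a=\sqrt{\theta t},\qquad\ell\in(\theta,a),\qquad D>\frac{t-a}{a-\ell}.$$
The low outcome has demand $wD$ and unnormalized weight $1$. The high outcome has demand $1$ and unnormalized weight $w$. There are three generators:

- Generator 1 has unit capacity and constant marginal cost $a$.
- Generator 2 has type $v$ and capacity $1/w$.
- Generator 3 has type $\sigma$ and capacity $2wD/\sigma(\ell)$.

Consider any equilibria as $w\to0$, with prices $\pi_L,\pi_H$, and let $u$ be the bid of generator 1. No generator can supply more than the demand. Applied to generators 3 and 2, this gives $\pi_L<\ell$ and $\limsup\pi_H\le t$. Bidding $v$ gives generator 1 nonnegative profit, so
$$(a-\ell)u(\pi_L)\le w(t-a+o(1)).$$
By the choice of $D$, generator 1 serves at most a fixed fraction, less than one, of the low demand. Generator 2 serves none of it. Hence $\sigma(\pi_L)$ is bounded away from zero, and $\pi_L\ge\ell'$ for some fixed $\ell'>\theta$.

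Now $u(\ell')\le wD\to0$, so (F2) gives $u(\pi_H)\to0$. Generator 3 has vanishing capacity, so generator 2 serves almost all of the high demand. With the unnormalized weights, the equilibrium cost is at least $w(\theta D+t-o(1))$. Assigning the low demand to generator 3 and the high demand to generator 1 costs at most $w(\ell D+a)$.

Finally, let $\ell\downarrow\theta$ and $D\downarrow(t-a)/(a-\theta)=\sqrt{t/\theta}$. Then
$$\frac{\theta D+t}{\ell D+a}\longrightarrow\frac{1+\sqrt{t/\theta}}2\ge\frac{1+\sqrt T}2.\qquad∎$$

### Proof of Theorem 3

*Step 1: Proof of (a).* Let $h=\Delta/(6(m+2))$, and divide $[\underline\pi,\bar\pi]$ into $m+2$ intervals of length $6h$. For the interval with center $\mu$, form a relaxed pool with the stated demands and constant marginal costs $\mu-h$, $\mu$ and $\mu+h$. In an equilibrium, write the three generators' outputs in the two outcomes as
$$(1-\alpha-\gamma,\ 1-\zeta),\qquad(\alpha,\ 1-\beta),\qquad(\gamma,\ \beta+\zeta),$$
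where $\alpha,\beta,\gamma,\zeta\ge0$. The excess cost is $h(\alpha+\beta+2\gamma+2\zeta)/2$.

Suppose the excess cost is below $h/4$. Put $\xi_1=\mu-\pi_1$ and $\xi_2=\pi_2-\mu$. Since $\pi_1<\pi_2$, we have $\xi_1+\xi_2>0$. Neither the cheapest nor the most expensive generator gains by copying the middle generator's bid, so
$$(\xi_1-h)(1-2\alpha-\gamma)\le(h+\xi_2)(\beta-\zeta),$$
$$(\xi_2-h)(1-2\beta-\zeta)\le(h+\xi_1)(\alpha-\gamma).$$

If $\xi_1\ge\xi_2$, the right side of the first inequality is at most $(h+\xi_1)(\beta+\zeta)$. The bound on the excess cost gives $1-2\alpha-\gamma>2(\beta+\zeta)$. Together these force $\xi_1<3h$. If $\xi_2\ge\xi_1$, the second inequality gives $\xi_2<3h$ in the same way. Thus both prices lie within $3h$ of $\mu$. The middle generator's bid rises between them by $1-\alpha-\beta>1/2$.

Suppose this happened for every interval. Form the matrix whose $(i,j)$ entry is the rise on interval $j$ of the bid obtained from interval $i$. Its entries are nonnegative, its rows sum to one, and its diagonal entries exceed $1/2$. It is therefore nonsingular, which gives $m+2$ linearly independent bids. This contradicts Theorem 1(b).

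Hence, for some interval, every equilibrium has normalized loss at least $h/12=\Delta/(72(m+2))$. Lemma 1 now gives (a).

*Step 2: Two bounds involving regret.* When bids are cleared, revenue is no larger than it would be for the optimal schedule at the same prices. Therefore $\mathrm{COST}-\mathrm{OPT}$ is at most the sum of the expected regrets, weighted by capacity. An equilibrium bid minimizes expected regret, and any bids can be cleared by Step 1 of the proof of Theorem 1. So it suffices to find, for each true curve $x$, a bid with small regret at all prices.

Suppose $\pi\in[t,t']$ and $u(\pi)\in[x(t),x(t')]$. The marginal costs strictly between the offered output and the best output then lie in $[t,t']$. Hence the regret at $\pi$ is at most
$$(t'-t)\big(x(t')-x(t)\big).\tag{8}$$

*Step 3: Proof of (b).* Take the piecewise linear curves with $m$ fixed, equally spaced interior knots. This space is convex and has $m$ parameters. By (8), the interpolant of $x$ has regret at most $\Delta/(m+1)$.

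*Step 4: Proof of (c).* Rescale prices to $[0,1]$, and let $n=\lfloor m/2\rfloor+1$. Take the piecewise linear curves with $n$ pieces, each of width at least $n^{-3}$. Their slopes are bounded, so the $2(n-1)\le m$ coordinates of the interior knots give a Lipschitz parameterization of a compact space.

Given $x$, define $t_i$ by $t_i+x(t_i)=2i/n$ for $0\le i\le n$. On each interval $[t_{i-1},t_i]$, the bound (8) is at most $n^{-2}$. Let
$$t_i'=(1-n^{-2})t_i+n^{-2}\,i/n.$$
These points are at least $n^{-3}$ apart, and $|t_i'-t_i|\le n^{-2}$. Bid the curve through the points $(t_i',x(t_i))$.

At a fixed output, regret is $1$-Lipschitz in the price. The regret of this bid is therefore at most $2n^{-2}\le8/(m+1)^2$. Restoring the price scale multiplies this bound by $\Delta$. ∎
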